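\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\val}{\mathrm{val}\:}

\title{\bf Strong duality in Lasserre's hierarchy\\ from a single separating hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasserre's hierarchy attaches to a polynomial optimization problem (POP) a sequence of
primal-dual pairs of semidefinite programs (SDP). Josz and Henrion showed that none of these
pairs has a duality gap when the POP includes a ball constraint. This note gives a direct proof.
A hyperplane separates the cone of sum-of-squares certificates from a half-line, and a look at
one monomial of least degree shows that its normal vector can be scaled to an optimal moment
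vector. Equality of the values and primal attainment follow together. No SDP duality theorem,
interior point or bound on the moments is needed, and the feasible set may be empty.
\end{abstract}

\section{Introduction}

Given polynomials $f=\sum_\alpha f_\alpha x^\alpha$ and $g_1,\ldots,g_m\neq 0$ with real
coefficients in the variables $x=(x_1,\ldots,x_n)$, we are interested in the polynomial
optimization problem (POP)
\begin{equation}\label{eq:pop}
\inf_{x\in K} f(x), \qquad K:=\{x\in\mathbb{R}^n \: :\: g_1(x)\geq 0,\ldots,g_m(x)\geq 0\}.
\end{equation}
At each order, Lasserre's hierarchy \cite{lasserre} bounds this infimum from below by two
semidefinite programs (SDP), a primal one on moments and a dual one on sums of squares (SOS).
The two bounds agree when $K$ has an interior point \cite{lasserre}, but they can differ for a
general compact $K$ \cite{schweighofer}. Josz and Henrion \cite{jh} proved that they agree at
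every order under the following assumption, which can be met for any bounded $K$ by appending
a redundant inequality.

\begin{assumption}\label{ball}
The last constraint is $g_m(x)=R^2-x_1^2-\cdots-x_n^2$ for some $R>0$.
\end{assumption}

The proofs of this theorem that we know of work in two stages: they derive a regularity property
from the ball constraint, and then they deduce strong duality from that property.
In \cite{jh}, a recursion on traces bounds the primal feasible set, a theorem of Trnovsk\'a
\cite{trnovska} turns boundedness of the optimal set into a strictly feasible dual point, and
Slater's theorem concludes. Mai, Lasserre, Magron and Wang \cite[Section 3.2]{mlmw} construct a
strictly feasible point from a polynomial identity, a perturbation of Gram matrices and a quoted
representation of $f$ plus a constant, and they also end with Slater's theorem.
Two further proofs cover more general problems. Tacchi \cite[Lemma 5, Proposition 6]{tacchi}
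bounds the moments, obtains a compact base for the moment cone, and applies a closed-cone duality
theorem. Henrion, Ibrahim and Magron \cite[Proposition 3.2, Theorems 3.7 and 5.1]{him} use an
explicit partition of unity to place $1$ in the interior of the cone of certificates, and then
study a perturbation value function.

In this note we show that neither stage is necessary. We apply the separation theorem for two
arbitrary disjoint convex sets to the dual problem as it stands. All that is left to check is that
the separating functional does not vanish at the constant polynomial $1$, and this takes one
application of the ball constraint to one monomial.

Both ingredients have precedents. Separation from the cone of certificates is the classical way
to treat a set $K$ with an interior point, where one first shows that the cone is closed, see
\cite{schweighofer} and \cite[Proposition 10.5.1]{marshall}. Separating and then normalizing is also
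the pattern of the textbook proof of Slater's theorem. The statement of our Lemma \ref{lemma:mass}
is noted in \cite{tacchi} as a consequence of the moment bound, whose induction step is the
inequality that we use, and it is condition (c) of \cite[Proposition 3.2]{him}. Our contribution is
only the shortcut: this qualitative statement has an immediate proof, and it leads to the full
theorem without passing through compactness, closedness or strict feasibility.

\section{Direct proof of strong duality}

Put $g_0:=1$ and $d_i:=\lceil (\deg g_i)/2\rceil$. Fix any relaxation order $d$, that is, any
integer such that $f,g_0,\ldots,g_m$ lie in the space $\mathbb{R}[x]_{2d}$ of polynomials of degree
at most $2d$. Let $b_i$ be the column vector of the monomials of degree at most $d-d_i$, and
define symmetric matrices $A_{i,\alpha}$ and the localizing matrices of
$y=(y_\alpha)_{|\alpha|\leq 2d}$ by
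\[
g_i\,b_ib_i^T=\sum_{|\alpha|\leq 2d}A_{i,\alpha}x^\alpha, \qquad
M_{d-d_i}(g_iy):=\sum_{|\alpha|\leq 2d}A_{i,\alpha}y_\alpha .
\]
For $i=0$ this is the moment matrix $M_d(y)=(y_{\alpha+\beta})_{|\alpha|,|\beta|\leq d}$.
The relaxation of order $d$ of POP (\ref{eq:pop}) is the pair
\[
\begin{array}{lll}
(P_d): & \inf_y & \sum_\alpha f_\alpha y_\alpha\\
& \mathrm{s.t.} & y_0=1,\quad M_{d-d_i}(g_iy)\succeq 0,\quad i=0,\ldots,m,\\[1em]
(D_d): & \sup_{z,Z} & z\\
& \mathrm{s.t.} & f-z=\sum_{i=0}^m g_i\,b_i^TZ_ib_i,\quad Z_i\succeq 0,\quad i=0,\ldots,m.
\end{array}
\]
The coefficient of $x^\alpha$ in the last sum is $\sum_i\mathrm{trace}(A_{i,\alpha}Z_i)$, so these
are the programs of \cite{jh}. Their values $\val P_d$ and $\val D_d$ are taken in
$[-\infty,+\infty]$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

We use the customary reformulation of this pair. Let $Q\subset\mathbb{R}[x]_{2d}$ be the cone of
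certificates (the truncated quadratic module), namely the convex cone of finite sums of
polynomials $g_ip^2$ with $0\leq i\leq m$ and $\deg p\leq d-d_i$. Positive semidefinite matrices
are the sums of matrices $cc^T$, so $z$ is feasible in $D_d$ exactly when $f-z\in Q$.
Identify $y$ with the linear functional $\ell$ on $\mathbb{R}[x]_{2d}$ given by
$\ell(x^\alpha)=y_\alpha$. For $p=c^Tb_i$ we have $\ell(g_ip^2)=c^TM_{d-d_i}(g_iy)\,c$, so the
matrix inequalities of $P_d$ say exactly that $\ell\geq 0$ on $Q$. Hence
\[
\val P_d=\inf\{\ell(f) : \ell\geq 0 \text{ on } Q,\ \ell(1)=1\},\qquad
\val D_d=\sup\{z : f-z\in Q\}.
\]
Feasible $\ell$ and $z$ satisfy $\ell(f)-z=\ell(f-z)\geq 0$, which gives weak duality,
$\val D_d\leq\val P_d$.

\begin{lemma}\label{lemma:separation}
If $H$ and $C$ are nonempty disjoint convex subsets of a finite-dimensional real vector space,
then some nonzero linear functional $\ell$ satisfies $\ell(h)\leq\ell(q)$ for all $h\in H$ and
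$q\in C$.
\end{lemma}

This is the separating hyperplane theorem \cite[Theorem 11.3]{rockafellar}, and it is the only
result that we quote. The sets need not be closed, bounded or of full dimension.

\begin{lemma}\label{lemma:mass}
Under Assumption \ref{ball}, every nonzero linear functional $\ell$ on $\mathbb{R}[x]_{2d}$
which is nonnegative on $Q$ satisfies $\ell(1)>0$.
\end{lemma}

\begin{proof}
The matrix $M_d(y)$ is positive semidefinite, and it is nonzero because every $y_\alpha$ is among
its entries. It therefore has a positive diagonal entry: $\ell(u^2)>0$ for some monomial $u$ of
degree at most $d$. Take such a $u$ of least degree. If $u=x_jw$ for some $j$ and some monomial
$w$, then
\begin{equation}\label{eq:descent}
R^2w^2-u^2=g_mw^2+\sum_{k\neq j}(x_kw)^2\in Q,
\end{equation}
so $R^2\ell(w^2)\geq\ell(u^2)>0$, contrary to the choice of $u$. Thus $u=1$.
\end{proof}

\begin{theorem}\label{theorem:duality}
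Under Assumption \ref{ball}, $\val P_d=\val D_d$ at every order $d$. If $P_d$ is feasible,
in particular if $K$ is nonempty, then this value is finite and attained in $P_d$.
\end{theorem}

\begin{proof}
Let $\delta:=\val D_d$. If $\delta=+\infty$, then by weak duality $P_d$ is infeasible and
$\val P_d=+\infty$. This cannot happen when $K$ is nonempty, since evaluation at a point of $K$ is
feasible for $P_d$.

Otherwise the set $H:=\{f-z : z\in\mathbb{R},\ z>\delta\}$ is nonempty, convex and disjoint from
$Q$. (We allow $\delta=-\infty$, in which case $H$ is a whole line.)
Lemma \ref{lemma:separation} gives $\ell\neq 0$ such that
\begin{equation}\label{eq:separation}
\ell(f-z)\leq\ell(q)\qquad\text{for all } z>\delta \text{ and all } q\in Q.
\end{equation}
Being bounded below on the cone $Q$, the functional $\ell$ is nonnegative on it. By
Lemma \ref{lemma:mass} we can multiply $\ell$ by a positive number so that $\ell(1)=1$, and then
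$\ell$ is feasible for $P_d$. Taking $q=0$ in (\ref{eq:separation}) gives $\ell(f)\leq z$ for all
$z>\delta$. Together with weak duality, this yields
\[
\delta\leq\val P_d\leq\ell(f)\leq\delta .
\]
So both values equal the real number $\ell(f)$, and $\ell$ is optimal.
\end{proof}

\section{Conclusion}

The theorem of Josz and Henrion follows from one separation and the identity (\ref{eq:descent}).
The ball constraint serves only to exclude a separating functional with $\ell(1)=0$. Such
functionals do occur without it. In Schweighofer's example of a gap, recalled in \cite{jh}, one
has $d=1$, $f=x_1x_2$ and the constraints $1\pm x_1\geq 0$, $-x_2^2\geq 0$. There the functional
that extracts the coefficient of $x_1^2$ satisfies (\ref{eq:separation}) and vanishes at $1$.

Strict feasibility of $D_d$, which is a step towards the theorem in \cite{jh,mlmw} and is useful
for SDP solvers, can be recovered from the same argument. Let $Q^\circ\subset Q$ be the convex set
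of sums $\sum_i g_i\,b_i^TZ_ib_i$ with all $Z_i$ positive definite, and run the proof of
Theorem \ref{theorem:duality} with $\delta:=\sup\{z : f-z\in Q^\circ\}$, separating $H$ from
$Q^\circ$. Inequality (\ref{eq:separation}) extends from $Q^\circ$ to $Q$ on replacing $Z_i$ by
$Z_i+\varepsilon I$ and letting $\varepsilon\downarrow 0$, and the rest is unchanged. Hence
$\delta=\val P_d>-\infty$, so $D_d$ has a strictly feasible point.

\begin{thebibliography}{9}

\bibitem{him}
D. Henrion, A. Ibrahim, V. Magron. Exact certification for conic optimization over quadratic
modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.

\bibitem{jh}
C. Josz, D. Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization.
{\it Optimization Letters}, 10:3--10, 2016. arXiv:1405.7334.

\bibitem{lasserre}
J. B. Lasserre. Global optimization with polynomials and the problem of moments.
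{\it SIAM Journal on Optimization}, 11:796--817, 2001.

\bibitem{mlmw}
N. H. A. Mai, J. B. Lasserre, V. Magron, J. Wang. Exploiting constant trace property in
large-scale polynomial optimization. arXiv:2012.08873, 2020.

\bibitem{marshall}
M. Marshall. {\it Positive Polynomials and Sums of Squares}. American Mathematical Society,
Providence, 2008.

\bibitem{rockafellar}
R. T. Rockafellar. {\it Convex Analysis}. Princeton University Press, Princeton, 1970.

\bibitem{schweighofer}
M. Schweighofer. Optimization of polynomials on compact semialgebraic sets.
{\it SIAM Journal on Optimization}, 15:805--825, 2005.

\bibitem{tacchi}
M. Tacchi. Convergence of Lasserre's hierarchy: the general case.
{\it Optimization Letters}, 16:1015--1033, 2022. arXiv:2011.08139.

\bibitem{trnovska}
M. Trnovsk\'a. Strong duality conditions in semidefinite programming.
{\it Journal of Electrical Engineering}, 56:1--5, 2005.

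\end{thebibliography}

\end{document}
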